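# How Many Groups Are Needed? Sharp Rates for Discretizing Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-step grouped fixed-effects estimators replace continuous individual heterogeneity with $K$ types. The approximation error established by Bonhomme, Lamadon and Manresa is of order $K^{-2/d}$, where $d$ counts all dimensions of heterogeneity, including those that only affect covariates. We improve this rate in two ways. First, we construct a *balanced* partition for which the unchanged second step has error $K^{-2/q}$, where $q$ is the dimension of the individual effect. Informative moments are not needed, covariate heterogeneity is unrestricted, and the earlier bound continues to hold whenever its assumptions do. Second, keeping a classification that does not use the model, we show that *signed* group memberships give error $K^{-2\beta/d}$ when the model depends on types with smoothness $\beta$. Lower bounds show that both exponents are optimal in their respective classes, and that neither kmeans nor one-step estimation attains the first.

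**JEL codes:** C23, C38.

**Keywords:** Panel data, grouped fixed-effects, approximation bias, quantization, cubature.

## 1 Introduction

Many economic models can only be solved, estimated and simulated with a small number of agent types. When heterogeneity is continuous in the population, this raises the question of how much accuracy can be obtained from $K$ types.

Bonhomme, Lamadon and Manresa (2017, henceforth BLM) give the benchmark answer for nonlinear panel data models. They cluster individual moments by kmeans, then maximize the likelihood with one effect per cluster. Their Theorem 1, which is also Theorem 1 in the published version (BLM, 2022), gives

$$\widehat\theta=\theta_0+H^{-1}\frac1N\sum_{i=1}^N s_i+O_p\left(\frac1T\right)+O_p\left(K^{-2/d}\right)+o_p\left(\frac1{\sqrt{NT}}\right).\tag{1}$$

Here $s_i$ is the efficient score, $H$ is the associated information matrix, and $d$ is the dimension of the latent type. The type must describe the distribution of covariates as well as the individual effect, and the moments must be injective in it. In a probit model with a scalar effect and ten covariates with heterogeneous means, $d=11$. The approximation term in (1) then reaches the order $1/T$ only when $K$ is of order $T^{5.5}$.

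BLM's classification has two features: it is a partition, and it does not use the model. We show that giving up either one improves (1), and we determine by how much.

Our first result keeps a partition and BLM's second step, and lets the likelihood guide the classification. The leading approximation error is a within-group covariance between individual effects and their sensitivities to $\theta$. Kmeans makes it small by making both variables nearly constant within groups. We instead group individuals on a $q$-dimensional index, where $q$ is the dimension of the individual effect, and tilt the index until the covariances cancel across groups. A fixed-point argument shows that this is always possible up to second order. Theorem 1 replaces $K^{-2/d}$ with $K^{-2/q}$, without injective moments and without any restriction on the dimension of covariate heterogeneity. (For $q=1$ there is a further term, which is absorbed by $1/T$ when $T=O(N)$.) In the probit example, $\sqrt T$ groups suffice.

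Our second result keeps a classification based on moments alone, and allows individuals to belong to several groups with weights that may be negative. The second step still involves only $K$ types. Theorem 2 replaces $K^{-2/d}$ with $K^{-2\beta/d}$ under smoothness of order $\beta$. In infinitely smooth models, $T^\epsilon$ groups suffice for any $\epsilon>0$. This also improves (1) in models without covariates.

Theorem 3 supplies lower bounds. The worst-case orders of the approximation error are as follows.

| Classification | Uses the model | Error | Sharpness |
|---|---|---|---|
| Kmeans (BLM) | No | $K^{-2/d}$ | Attained for every choice of injective moments |
| One-step | Yes | $K^{-1/q}$ | Attained for $q=1$ |
| Balanced (Theorem 1) | Yes | $K^{-2/\min(q,d)}$ | Optimal among all nonnegative memberships |
| Signed (Theorem 2) | No | $K^{-2\beta/d}$ | Optimal among stable moment-based memberships |

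These results concern the cost of using $K$ types. The incidental parameter term of order $1/T$ remains, although for the balanced estimator it can be removed exactly as in fixed-effects estimation.

**Related literature and outline.** The result closest to Theorem 1 is an extension in BLM (2022) based on conditional moments. It gives a convergence rate that is unaffected by heterogeneity entering only the covariates. It requires moments that isolate the type driving the individual effect, further regularity conditions, and a restriction on the relative growth of $N$ and $T$. Theorem 1 needs none of these and delivers the full expansion. Bester and Hansen (2016) analyze approximation bias when groups are known. Bonhomme and Manresa (2015) study one-step estimation under discrete heterogeneity, and BLM leave its general properties under continuous heterogeneity open.

Freeman and Weidner (2023), Beyhum and Mugnier (2025) and Freeman and Kristensen (2026) improve rates in linear models with two-way heterogeneity. Bonhomme, Jochmans and Weidner (2026) reduce the impact of nuisance estimates by using higher-order orthogonal estimating equations. We also use the orthogonality of the efficient score in our proofs, but we act on the classification and keep a likelihood with $K$ types in the second step.

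Our balancing lemma is related to work on covariance loss (Jain, Sah and Sawhney, 2022; Boedihardjo, Strohmer and Vershynin, 2023). That work controls an entire within-group covariance matrix, at a dimension-free rate that is logarithmic in $K$. The signed memberships combine three existing ideas: local polynomial regression (Fan and Gijbels, 1996), positive cubature and hyperinterpolation (Tchakaloff, 1957; Sloan, 1995), and balanced random selection (Deville and Tillé, 2004).

Section 2 defines the estimators. Sections 3 and 4 give their asymptotic properties, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Two grouped fixed-effects estimators

We observe $N$ individuals for $T$ periods. Let $\ell_i(\alpha,\theta)$ be the log-likelihood of individual $i$ divided by $T$, possibly conditional on covariates and initial values. Here $\alpha\in\mathcal A\subset\mathbb R^q$ and $\theta\in\Theta\subset\mathbb R^p$, with true values $\alpha_{i0}$ and $\theta_0$. Individual heterogeneity is treated as a nonrandom array, and $\overline\ell_i=\mathbb E\,\ell_i$. We write $\mathbb E_N y_i=N^{-1}\sum_i y_i$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

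Let $u_i=\partial\ell_i/\partial\theta$ and $v_i=\partial\ell_i/\partial\alpha$, and define

$$\Omega_i=-\frac{\partial v_i}{\partial\alpha'},\qquad z_i=\Omega_i^{-1}\frac{\partial v_i}{\partial\theta'},\qquad H_i=-\frac{\partial u_i}{\partial\theta'}-z_i'\Omega_iz_i .$$

The $q\times p$ matrix $z_i$ measures how the best-fitting individual effect responds to $\theta$. We write $\Omega_{i0},z_{i0},H_{i0}$ for these matrices computed from $\overline\ell_i$ at the true values. We write $\widehat\Omega_i,\widehat z_i,\widehat H_i$ for their values at the fixed-effects estimator $(\widehat\alpha_i,\widehat\theta^{FE})$, and set $\widehat H=\mathbb E_N\widehat H_i$. The efficient score is $s_i=u_i(\alpha_{i0},\theta_0)+z_{i0}'v_i(\alpha_{i0},\theta_0)$.

A classification is an array of memberships $w_{ik}$ in at most $K$ groups, with $\sum_kw_{ik}=1$. The estimation step is

$$\max_{\theta,\,\alpha(1),\dots,\alpha(K)}\ \sum_{i=1}^N\sum_{k=1}^K w_{ik}\,\ell_i(\alpha(k),\theta).\tag{2}$$

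A partition $\pi=\{k_i\}$ corresponds to $w_{ik}=\mathbf 1\{k_i=k\}$, and we then denote the solution by $(\widehat\theta_\pi,\widehat\alpha_\pi)$.

For an array $y$, let $W_\pi(y)$ be the average squared distance of $y_i$ from its group mean. Let $B_y(K)$ be the minimum of $W_\pi(y)$ over partitions with at most $K$ groups. Given moments $h_i\in\mathbb R^r$, BLM use the kmeans partition $\pi^h$, which attains $B_h(K)$. If no moments are available, we let $\pi^h$ consist of a single group.

### 2.1 Balanced classification

**Pilot.** Take a grid of at most $K$ points of $\mathcal A$, such that each point of $\mathcal A$ is within $O(K^{-1/q})$ of the grid. Let $\mathcal G$ consist of this grid and the estimates $\widehat\alpha_{\pi^h}(k)$. Let $(\widetilde\alpha_i,\widetilde\theta)$ maximize $\sum_i\ell_i(\alpha_i,\theta)$ subject to $\alpha_i\in\mathcal G$. Set $\widetilde z_i=z_i(\widetilde\alpha_i,\widetilde\theta)$, or zero if this is undefined.

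**Tilted moments.** For $K>p$, let $n=\lfloor(K-p)^{1/q}\rfloor$. Draw $\zeta_i$ independently and uniformly on $[0,1/n]^q$. For $c\in\mathbb R^p$ with $\|c\|\le1$, define

$$\widetilde h_i(c)=\widetilde\alpha_i+\widetilde z_i\,c+\zeta_i\ \in\mathbb R^q .$$

Let $L=1+\max_i(\|\widetilde\alpha_i\|+\|\widetilde z_i\|)$, and divide $[-L,L]^q$ into $n^q$ equal cubes. The partition $\pi(c)$ groups together the individuals whose $\widetilde h_i(c)$ lie in the interior of the same cube. An individual on the boundary of a cube forms a group alone. We show in the Appendix that, almost surely, every $\pi(c)$ has at most $K$ groups.

**Selection.** Among $\pi^h$ and the partitions $\pi(c)$, let $\widehat\pi=\{\widehat k_i\}$ minimize

$$J(\pi)=\|\widehat\theta_\pi-\widetilde\theta\|^2+\mathbb E_N\|\widehat\alpha_\pi(k_i)-\widetilde\alpha_i\|^2+\left\|\mathbb E_N\,\widetilde z_i'\,v_i\big(\widehat\alpha_\pi(k_i),\widehat\theta_\pi\big)\right\|.\tag{3}$$

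The last term, which is not squared, measures imbalance. The *balanced estimator* $(\widehat\theta^B,\widehat\alpha^B)$ solves (2) for $\widehat\pi$.

No optimization in this procedure involves more than $2K$ distinct values of $\alpha$. The partitions $\pi(c)$ correspond to faces of an arrangement of hyperplanes in $\mathbb R^p$, so there are $O((Nn)^p)$ of them.

### 2.2 Signed memberships

Fix an integer $\beta\ge1$, and let $m_0=\binom{r+4\beta-2}{r}$ and $K_0=\lfloor K/m_0\rfloor$.

**Cells.** Choose $K_0$ centers $x(g)$ and cell labels $g_i$ to minimize $\sum_i\|h_i-x(g_i)\|^{4\beta}$. Let $\mathcal V_m\subset\mathbb R^N$ be the space of arrays that equal, on each cell, a polynomial in $h_i$ of degree at most $m$. Let $\Pi$ be the orthogonal projection matrix onto $\mathcal V_{2\beta-1}$.

**Representatives.** Consider the polytope of weights $\omega\in\mathbb R_+^N$ such that

$$\sum_{j=1}^N\omega_jy_j=\mathbb E_Ny_j\quad\text{for all }y\in\mathcal V_{4\beta-2}.\tag{4}$$

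There are at most $K_0m_0\le K$ independent equations, so each vertex has at most $K$ nonzero entries. The polytope contains the uniform weights. We can therefore draw a random vertex $\omega$ with $\mathbb E(\omega_j\mid\text{data})=1/N$ for all $j$.

To do so, start from uniform weights. Choose a line through the current point that preserves (4) and the existing zeros, and move to one of the two endpoints of its intersection with the polytope, with mean-preserving probabilities. Each move creates a new zero, so a vertex is reached in at most $N$ moves.

**Memberships.** There is one group for each $j$ with $\omega_j>0$, and

$$w_{ij}=N\omega_j\Pi_{ji}.\tag{5}$$

The columns of $\Pi$ belong to $\mathcal V_{2\beta-1}$, so (4) gives $\sum_jw_{ij}=\sum_j\Pi_{ji}=1$. The *signed estimator* $(\widehat\theta^S,\widehat\alpha^S)$ solves (2) for these memberships. Individual effects are estimated by $\widehat\alpha_i^S=\sum_jw_{ij}\widehat\alpha^S(j)$.

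**Example: probit.** Let $Y_{it}=\mathbf 1\{X_{it}'\theta_0+\alpha_{i0}+U_{it}\ge0\}$ and $X_{it}=\mu_{i0}+V_{it}$. The $U_{it}$ are i.i.d. standard normal. The $V_{it}$ are i.i.d., independent of the $U_{it}$, bounded and centered, with nonsingular variance. The type $(\alpha_{i0},\mu_{i0})$ ranges over a compact set. Here $q=1$ and $d=p+1$.

## 3 Asymptotic properties of balanced grouped fixed-effects

Throughout, $N$, $T$ and $K$ tend to infinity jointly, and "w.p.a.1" means with probability approaching one. The letters $C$ and $\kappa$ denote positive constants whose values may change from line to line. We write $\|f\|_{C^j}$ for the largest supremum norm, on $\mathcal A\times\Theta$, of $f$ and its derivatives up to order $j$.

**Assumption 1.** *(regularity)*

*(i) $\mathcal A$ and $\Theta$ are compact and convex. The points $\alpha_{i0}$ and $\theta_0$ are bounded away from their boundaries. Each $\ell_i$ is three times continuously differentiable.*

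*(ii) For each $\epsilon>0$ there is $\gamma(\epsilon)>0$ such that, for large $T$ and all $i$, $\overline\ell_i(\alpha_{i0},\theta_0)-\overline\ell_i(\alpha,\theta)\ge\gamma(\epsilon)$ whenever $\|(\alpha,\theta)-(\alpha_{i0},\theta_0)\|\ge\epsilon$. The true values maximize $\overline\ell_i$. The eigenvalues of $\Omega_{i0}$ are bounded away from zero, and $\mathbb E_NH_{i0}\to H>0$.*

*(iii) $\max_i\|\overline\ell_i\|_{C^3}=O(1)$ and $\max_i\|\ell_i-\overline\ell_i\|_{C^3}=o_p(1)$. At the true values, the first and second derivatives of $\ell_i-\overline\ell_i$ have average squared norm $O_p(1/T)$. Lastly, $\mathbb E_Ns_i=O_p(1/\sqrt{NT})$.*

These are the conditions we need from parts (i)–(iii) of BLM's Assumption 2, with convexity, interiority and the order of the score made explicit. We do not assume that the likelihood is concave. We also do not use BLM's condition (iv) on the derivatives of the grouped objective function.

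### 3.1 Classification step

For a partition $\pi$ and an array $y$ of matrices with $q$ rows, define the weighted within transformation

$$(Q_\pi y)_i=y_i-\Big(\sum_{j:k_j=k_i}\widehat\Omega_j\Big)^{-1}\sum_{j:k_j=k_i}\widehat\Omega_jy_j .$$

Let $\langle x,y\rangle=\mathbb E_N\,x_i'\widehat\Omega_iy_i$. The map $Q_\pi$ is an orthogonal projection for this inner product. Set

$$D(\pi)=\langle\widehat\alpha,Q_\pi\widehat\alpha\rangle,\qquad\Gamma(\pi)=\langle\widehat z,Q_\pi\widehat\alpha\rangle,\qquad\Sigma(\pi)=\langle\widehat z,Q_\pi\widehat z\rangle .$$

The within-group variance $D$ can be made of order $K^{-2/q}$ by gridding. The Cauchy–Schwarz inequality then only bounds the covariance $\Gamma$ by $K^{-1/q}$. The next lemma shows that a suitable tilt squares this bound. Let

$$\delta_K=K^{-2/q}+K^{-1/q}N^{-1/2}.$$

**Lemma 1.** *Let Assumption 1 hold. W.p.a.1 there is a vector $c$ with $\|c\|\le1$ such that $D(\pi(c))+\|\Gamma(\pi(c))\|\le C\delta_K$.*

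The second term in $\delta_K$ is no larger than the first when $K\le N^{q/2}$. For $q\ge2$ this covers every $K\le N$. In all cases $\delta_K\le2K^{-2/q}+1/N$.

### 3.2 Estimation step

Let $R(\pi)^2=\|\widehat\theta_\pi-\widehat\theta^{FE}\|^2+\mathbb E_N\|\widehat\alpha_\pi(k_i)-\widehat\alpha_i\|^2$. The next lemma holds for all partitions simultaneously, so it applies however the partition depends on the data.

**Lemma 2.** *Let Assumption 1 hold. W.p.a.1, every partition $\pi$ satisfies $R(\pi)^2\le CD(\pi)$ and*

$$\left\|\widehat\theta_\pi-\widehat\theta^{FE}+\big(\widehat H+\Sigma(\pi)\big)^{-1}\Gamma(\pi)\right\|\le CD(\pi).$$

The following assumption is needed only to show that BLM's bound is preserved. It follows from their Assumptions 1–3, where $\xi_{i0}$ collects the heterogeneity in outcomes and covariates.

**Assumption 2.** *(injective moments) There are types $\xi_{i0}$ and a Lipschitz function $\varphi$ such that $\mathbb E_N\|h_i-\varphi(\xi_{i0})\|^2=O_p(1/T)$. Moreover, $(\alpha_{i0},z_{i0})$ is a Lipschitz function of $\varphi(\xi_{i0})$.*

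**Theorem 1.** *Let Assumption 1 hold. Then*

$$\widehat\theta^B=\widehat\theta^{FE}+O_p(\delta_K).\tag{6}$$

*Moreover,*

$$\widehat\theta^B=\theta_0+H^{-1}\frac1N\sum_{i=1}^Ns_i+O_p\left(\frac1T\right)+O_p(\delta_K)+o_p\left(\frac1{\sqrt{NT}}\right),\tag{7}$$

$$\frac1N\sum_{i=1}^N\big\|\widehat\alpha^B(\widehat k_i)-\alpha_{i0}\big\|^2=O_p\left(\frac1T\right)+O_p(\delta_K).\tag{8}$$

*If Assumption 2 also holds, $\delta_K$ may be replaced in (6)–(8) by $\min\{\delta_K,\ 1/T+B_\xi(K)\}$.*

When types lie in a bounded subset of $\mathbb R^d$, we have $B_\xi(K)=O(K^{-2/d})$. The exponent in Theorem 1 is then $2/\min(q,d)$, and the researcher does not need to know $d$.

Under Assumption 1 alone, each individual may have her own covariate process, related to $\alpha_{i0}$ in an arbitrary way. In addition, (6) has no remainder of order $1/T$. Hence the $1/T$ term in (7) is that of the fixed-effects estimator.

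The proof also shows that, w.p.a.1, $\|\widehat\theta_\pi-\widehat\theta^{FE}\|\le C(J(\pi)+K^{-2/q})$ for every partition. A global minimum of (3) is therefore unnecessary: any partition with $J(\pi)=O_p(\delta_K)$ satisfies (6)–(8).

### 3.3 Average effects

Let $m_i(\alpha,\theta)$ be a scalar function, such as a marginal effect or a counterfactual outcome. To balance the partition for its average, append the column $\Omega_i^{-1}\partial m_i/\partial\alpha$ to $z_i$, and replace $p$ with $p+1$ in Section 2.1. Any fixed number of average effects can be handled in the same way.

**Corollary 1.** *Let Assumption 1 hold, and let $\max_i\|m_i\|_{C^2}=O_p(1)$. The modified estimator satisfies (6)–(8), and*

$$\mathbb E_N\,m_i\big(\widehat\alpha^B(\widehat k_i),\widehat\theta^B\big)=\mathbb E_N\,m_i\big(\widehat\alpha_i,\widehat\theta^{FE}\big)+O_p(\delta_K).$$

### 3.4 Bias reduction and inference

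The half-panel jackknife of Dhaene and Jochmans (2015) takes twice the full-sample estimate and subtracts the average of the estimates from the two half-panels. Applying (6) three times gives the following result.

**Corollary 2.** *Let Assumption 1 hold in the full panel and in both halves. The jackknifed balanced and fixed-effects estimators differ by $O_p(\delta_K)$. This difference is $o_p(1/\sqrt{NT})$ if $T=O(N)$ and $K/(NT)^{q/4}\to\infty$.*

Under these conditions, any $\sqrt{NT}$ limit distribution of the jackknifed fixed-effects estimator carries over to the balanced estimator.

**Example (continued).** Assumption 1 holds in the probit model when $\ln N=o(T)$. If $N$ and $T$ are of the same order, Corollary 2 requires $K/\sqrt T\to\infty$, whatever the number of covariates. Making the approximation term in (1) negligible requires $K/T^{(p+1)/2}\to\infty$, which is incompatible with $K\le N$ even with one covariate.

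## 4 Asymptotic properties under signed memberships

We now return to classifications that only use the moments. The next assumption strengthens injectivity by requiring the model to depend smoothly on the population moments.

**Assumption 3.** *(smoothness of order $\beta$)*

*(i) $\xi_{i0}\in[0,1]^d$, $\varphi$ is Lipschitz, and $\mathbb E_N\|h_i-\varphi(\xi_{i0})\|^4=O_p(T^{-2})$. W.p.a.1, all $h_i$ and $\varphi(\xi_{i0})$ lie in a fixed closed ball $\mathcal B$.*

*(ii) $(\alpha_{i0},z_{i0},\overline\ell_i)=\Psi(\varphi(\xi_{i0}))$ for a map $\Psi:\mathcal B\to\mathbb R^q\times\mathbb R^{q\times p}\times C^2(\mathcal A\times\Theta)$. This map and its derivatives up to order $\beta-1$ are bounded and Lipschitz, uniformly in $N$ and $T$.*

*(iii) $\max_i\|\ell_i\|_{C^{2\beta+1}}=O_p(1)$ and $\mathbb E_N\|\ell_i-\overline\ell_i\|_{C^2}^2=O_p(1/T)$.*

**Theorem 2.** *Let Assumptions 1 and 3 hold. Then*

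$$\widehat\theta^S=\theta_0+H^{-1}\frac1N\sum_{i=1}^Ns_i+O_p\left(\frac1T\right)+O_p\left(K^{-2\beta/d}\right)+o_p\left(\frac1{\sqrt{NT}}\right),$$

$$\frac1N\sum_{i=1}^N\big\|\widehat\alpha_i^S-\alpha_{i0}\big\|^2=O_p\left(\frac1T\right)+O_p\left(K^{-2\beta/d}\right).$$

The case $\beta=1$ has the rate in (1). For general $\beta$, the number of groups needed to reach the order $1/T$ falls from $T^{d/2}$ to $T^{d/(2\beta)}$.

The estimator does not require knowledge of $d$, $\varphi$ or $\Psi$. Types need not have a density, cells need not be large, and the polynomial regressions need not be well conditioned. The same observations may be used in both steps.

**Example (continued).** Take $h_i=(\overline Y_i,\overline X_i')'$ in the probit model. Then $\varphi(\alpha,\mu)=(\mathbb E\,\Phi(\alpha+(\mu+V_{it})'\theta_0),\mu')'$ is a smooth diffeomorphism onto $(0,1)\times\mathbb R^p$. Hence $\Psi$ is smooth near the compact set of population moments, and a smooth cutoff extends it to a ball. Part (iii) follows from smoothness, bounded covariates, independence over time, and the Sobolev embedding theorem. After rescaling types, Assumption 3 holds for every $\beta$.

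## 5 Comparison with other classifications

We now show that the exponents in Theorems 1 and 2 cannot be improved. Write $w_k=(w_{1k},\dots,w_{Nk})'$ and $n_k=\sum_iw_{ik}$, and omit groups with $w_k=0$. Call the memberships *stable* if

$$n_k>0\ \text{ for all }k,\qquad P=\sum_k\frac{w_kw_k'}{n_k}\le I_N .$$

Stability means that within-group sums of squares cannot be negative. Nonnegative memberships are stable by Cauchy–Schwarz. The signed memberships (5) are also stable, since (4) implies $P=\Pi$.

Three of the four lower bounds use the regression

$$Y_{it}=X_{it}'\theta_0+\alpha_{i0}+U_{it},\qquad X_{it}=\mu_{i0}+V_{it}.\tag{9}$$

Here $\theta_0=0$, $\Theta=[-1,1]^p$, $\mathcal A=[-3,3]$, and all errors are independent standard normal. The *one-step* estimator $\widehat\theta^{1step}$ maximizes (2) jointly over parameters and partitions.

**Theorem 3.** *Let $K/N\to0$ and $\ln N=o(T)$. In (a)–(c), let $N=n_0^d$ and let the types $\xi_{i0}$ be the points of the lattice $\{1/n_0,2/n_0,\dots,1\}^d$.*

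*(a) (Nonnegative memberships.) Let $d\le q$ and $K^{2/d}=o(T)$. Let the $Y_{it}$ be independent $\mathcal N(\alpha_{i0},\theta_0I_q)$, with $\alpha_{i0}=(\xi_{i0}',0')'$, $\theta_0=1$, $\Theta=[1/2,2]$ and $\mathcal A=[-3,3]^q$. W.p.a.1, every array of nonnegative memberships gives $\widehat\theta-\widehat\theta^{FE}\ge\kappa K^{-2/d}$.*

*(b) (Stable moment-based memberships.) Let $h_i=\xi_{i0}$ and $K^{2\beta/d}=o(T)$. Take any rule, possibly randomized, that maps the moments to stable memberships. There is a sequence of scalar functions $f$, bounded in $C^\beta$, such that in (9) with $\alpha_{i0}=\mu_{i0}=f(\xi_{i0})$ we have $|\widehat\theta-\widehat\theta^{FE}|\ge\kappa K^{-2\beta/d}$ with probability at least $1/2-o(1)$.*

*(c) (Kmeans.) In (9), let $\mu_{i0}=\xi_{i0}$, let $\alpha_{i0}$ be its first coordinate, and let $K^{2/d}=o(T)$. For any moments satisfying Assumption 2, $K^{2/d}\|\widehat\theta_{\pi^h}-\widehat\theta^{FE}\|$ is bounded away from zero in probability.*

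*(d) (One-step.) Under Assumption 1, $\widehat\theta^{1step}-\widehat\theta^{FE}=O_p(K^{-1/q})$. If $K^2=o(T)$ and $2K$ divides $N$, there are effects in (9), with $p=q=1$, for which $K(\widehat\theta^{1step}-\theta_0)\xrightarrow{p}1/16$.*

All these designs satisfy Assumption 1, and in each of them the lower bound dominates $1/T$.

Part (a), applied with a lattice of dimension $\min(q,d)$, shows that the exponent in Theorem 1 is optimal. This is so even among partitions chosen with knowledge of the true parameters. The design in (a) is infinitely smooth, so it also shows that negative memberships are necessary for the rate in Theorem 2.

Part (b) shows that the exponent in Theorem 2 is optimal among stable moment-based rules. Parts (c) and (d) show that the gain in Theorem 1 cannot be obtained from a sharper analysis of either existing estimator.

## 6 Conclusion

The approximation error $K^{-2/d}$ of two-step grouped fixed-effects is a consequence of its classification step. A balanced partition reduces it to $K^{-2/\min(q,d)}$, and signed memberships reduce it to $K^{-2\beta/d}$. Each exponent is optimal within its class.

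Our analysis is asymptotic, and two practical questions remain. The exhaustive search over tilts is polynomial in $N$ but exponential in $p$, so a faster search with guarantees would be valuable. The number $m_0$ of representatives per cell grows quickly with $r$ and $\beta$, so the gains from signed memberships in samples of moderate size remain to be assessed.

# APPENDIX

## A Proofs

### A.1 Preliminary results

**Uniform consistency of fixed-effects.** By Assumption 1(iii), the population criterion $\mathbb E_N\overline\ell_i$ at the fixed-effects estimator is within $o_p(1)$ of its maximum. If $\|\widehat\theta^{FE}-\theta_0\|\ge\epsilon$, every term loses at least $\gamma(\epsilon)$. Hence $\widehat\theta^{FE}$ is consistent.

Next, $\ell_i(\widehat\alpha_i,\widehat\theta^{FE})\ge\ell_i(\alpha_{i0},\widehat\theta^{FE})$ implies $\overline\ell_i(\widehat\alpha_i,\widehat\theta^{FE})\ge\overline\ell_i(\alpha_{i0},\theta_0)-o_p(1)$ uniformly in $i$. Thus $\max_i\|\widehat\alpha_i-\alpha_{i0}\|=o_p(1)$.

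It follows that, w.p.a.1, the fixed-effects estimates are bounded away from the boundaries and satisfy their first-order conditions. Also, w.p.a.1,

$$\max_i\|\ell_i\|_{C^3}\le C,\qquad\kappa I\le\widehat\Omega_i\le CI,\qquad\|\widehat z_i\|\le C,\qquad H/2\le\widehat H\le CI .$$

We work on this event.

**Lemma A1.** *Let Assumption 1 hold, and consider either of the following cases.*

*(P) $f_i=\overline\ell_i$ and $(\alpha_i^*,\theta^*)=(\alpha_{i0},\theta_0)$. The weights $\omega_i\ge0$ sum to one and satisfy $\sum_i\omega_iH_{i0}\ge H/2$.*

*(S) $f_i=\ell_i$, $(\alpha_i^*,\theta^*)=(\widehat\alpha_i,\widehat\theta^{FE})$, and $\omega_i=1/N$.*

*Then, w.p.a.1, for all $a_1,\dots,a_N\in\mathcal A$ and $\theta\in\Theta$,*

$$\sum_i\omega_i\big[f_i(\alpha_i^*,\theta^*)-f_i(a_i,\theta)\big]\ge\kappa\Big(\|\theta-\theta^*\|^2+\sum_i\omega_i\|a_i-\alpha_i^*\|^2\Big).$$

*Proof.* Put $e_i=a_i-\alpha_i^*$ and $\tau=\theta-\theta^*$, and define

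$$F_i(e,\tau)=f_i(\alpha_i^*,\theta^*)+\tau'\partial_\theta f_i(\alpha_i^*,\theta^*)-f_i(\alpha_i^*+e,\theta^*+\tau).$$

By the first-order condition for $\theta$, the left-hand side of the claim is $\sum_i\omega_iF_i(e_i,\tau)$. Let stars denote the matrices of Section 2 computed from $f_i$ at $(\alpha_i^*,\theta^*)$. Taylor's formula gives

$$F_i(e,\tau)=\tfrac12(e-z_i^*\tau)'\Omega_i^*(e-z_i^*\tau)+\tfrac12\tau'H_i^*\tau+O(\|(e,\tau)\|^3).$$

The weighted sum of the quadratic terms is at least a constant times $\|\tau\|^2+\sum_i\omega_i\|e_i\|^2$. So there is a fixed $\rho>0$ such that the claim holds whenever $\|\tau\|\le\rho$ and all $\|e_i\|\le\rho$.

For each fixed $\epsilon>0$, w.p.a.1 we have $F_i(e,\tau)\ge\gamma(\epsilon)/2$ for all $i$ and all $\|(e,\tau)\|\ge2\epsilon$. This follows from Assumption 1(ii)–(iii), uniform consistency, and $\partial_\theta\overline\ell_i(\alpha_{i0},\theta_0)=0$. Let $\gamma_1=\gamma(\rho/2)/2$. Fix $\rho'\le\rho$ such that $|F_i(0,\tau)|\le\gamma_1/2$ whenever $\|\tau\|\le\rho'$.

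If $\|\tau\|>\rho'$, every $F_i$ is at least $\gamma(\rho'/2)/2$, and the claim follows because the parameter spaces are bounded. If $\|\tau\|\le\rho'$, replace $e_i$ with zero for each $i$ with $\|e_i\|>\rho$. Each replacement lowers $F_i$ by at least $\gamma_1/2\ge\kappa\|e_i\|^2$. The local bound applies to the resulting array, which proves the claim. ∎

Since $v_i(\widehat\alpha_i,\widehat\theta^{FE})=0$, we also have the upper bound

$$\mathbb E_N\big[\ell_i(\widehat\alpha_i,\widehat\theta^{FE})-\ell_i(a_i,\widehat\theta^{FE})\big]\le C\,\mathbb E_N\|a_i-\widehat\alpha_i\|^2.\tag{A1}$$

**Expansion of fixed-effects.** This expansion is standard (Hahn and Newey, 2004). We verify it under Assumption 1. Let $R_0^2=\|\widehat\theta^{FE}-\theta_0\|^2+\mathbb E_N\|\widehat\alpha_i-\alpha_{i0}\|^2$.

Between the true values and the estimates, the Hessian of $\ell_i$ is uniformly within $o_p(1)$ of a negative semidefinite matrix. Lemma A1(S) and a Taylor expansion at the true values therefore give $\kappa R_0^2\le O_p(T^{-1/2})R_0+o_p(R_0^2)$. Hence

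$$R_0^2=O_p(1/T),\qquad\mathbb E_N\|\widehat z_i-z_{i0}\|^2=O_p(1/T),\tag{A2}$$

where the second bound follows from the first and Assumption 1(iii).

Now expand $\mathbb E_N(u_i+z_{i0}'v_i)(\widehat\alpha_i,\widehat\theta^{FE})=0$ at the true values. The expected derivative of $u_i+z_{i0}'v_i$ is zero with respect to $\alpha$ and $-H_{i0}$ with respect to $\theta$. By (A2) and Cauchy–Schwarz, $(\mathbb E_NH_{i0})(\widehat\theta^{FE}-\theta_0)=\mathbb E_Ns_i+O_p(1/T)$. Thus

$$\widehat\theta^{FE}=\theta_0+H^{-1}\mathbb E_Ns_i+O_p(1/T)+o_p(1/\sqrt{NT}).\tag{A3}$$

**Likelihood loss of a partition.** The eigenvalue bounds on $\widehat\Omega_i$ imply that $\operatorname{tr}\langle y,Q_\pi y\rangle$ and $W_\pi(y)$ are within constant factors of each other. Apply (A1) with $a_i$ equal to the group mean of the $\widehat\alpha_j$. This gives, for every $\pi$,

$$\mathbb E_N\big[\ell_i(\widehat\alpha_i,\widehat\theta^{FE})-\ell_i(\widehat\alpha_\pi(k_i),\widehat\theta_\pi)\big]\le CD(\pi).\tag{A4}$$

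**The pilot.** Let $\widetilde R^2=\|\widetilde\theta-\widehat\theta^{FE}\|^2+\mathbb E_N\|\widetilde\alpha_i-\widehat\alpha_i\|^2$. The likelihood of the pilot is at least that of the fit for $\pi^h$. It is also at least that of the fixed-effects estimates with each $\widehat\alpha_i$ rounded to the grid. By (A1), (A4) and Lemma A1(S),

$$\widetilde R^2\le C\min\{K^{-2/q},D(\pi^h)\}.\tag{A5}$$

In particular $\widetilde\theta$ is consistent. Comparing $\widetilde\alpha_i$ with the grid point nearest to $\alpha_{i0}$ gives $\max_i\|\widetilde\alpha_i-\alpha_{i0}\|=o_p(1)$, by the argument used for $\widehat\alpha_i$. So, w.p.a.1, $\Omega_i(\widetilde\alpha_i,\widetilde\theta)\ge\kappa I$ for all $i$, and

$$L\le C,\qquad\mathbb E_N\|\widetilde z_i-\widehat z_i\|^2\le C\widetilde R^2.\tag{A6}$$

### A.2 Proof of Lemma 1

Let $\mathbb B$ be the closed unit ball of $\mathbb R^p$.

**Boundary individuals.** Almost surely, for every $c$, at most $p$ individuals lie on cube boundaries. To see this, condition on the data. Fix $p+1$ distinct individuals, and fix a coordinate and a grid level for each. If some $c$ places all these coordinates at their levels, then the corresponding $p+1$ coordinates of the $\zeta_i$ lie in a given affine subspace of dimension at most $p$. This has probability zero, and there are finitely many choices. Hence every $\pi(c)$ has at most $n^q+p\le K$ groups.

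**An inequality for every tilt.** By (A5) and (A6), the arrays $\widehat\alpha+\widehat zc$ and $\widetilde h(c)$ differ by at most $CK^{-1/q}$ in root mean square, uniformly on $\mathbb B$. Within a group of $\pi(c)$, the points $\widetilde h_i(c)$ are within $CK^{-1/q}$ of each other. So, for $\pi=\pi(c)$,

$$D(\pi)+2c'\Gamma(\pi)+c'\Sigma(\pi)c=\big\langle\widehat\alpha+\widehat zc,\,Q_\pi(\widehat\alpha+\widehat zc)\big\rangle\le CK^{-2/q}.$$

Since $\Sigma(\pi)\ge0$, we obtain

$$D(\pi)+2c'\Gamma(\pi)\le CK^{-2/q}.\tag{A7}$$

Let $\mathcal P(c)$ be the set of partitions $\pi$ such that $c$ lies in the closure of $\{b\in\mathbb B:\pi(b)=\pi\}$. It contains $\pi(c)$. By continuity in $c$, (A7) holds for all $\pi\in\mathcal P(c)$. There are finitely many partitions, so $\mathcal P(b)\subset\mathcal P(c)$ for all $b$ close enough to $c$.

**A fixed point.** Kakutani's (1941) theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. Let $\mathbb S$ be the convex hull of all the vectors $\Gamma(\pi)$. The theorem applies on $\mathbb B\times\mathbb S$ to

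$$(c,y)\ \mapsto\ \Big(\operatorname*{argmax}_{b\in\mathbb B}b'y\Big)\times\operatorname{conv}\{\Gamma(\pi):\pi\in\mathcal P(c)\}.$$

We obtain a tilt $c$ and convex weights $\nu_\pi$ on $\mathcal P(c)$ such that $y=\sum_\pi\nu_\pi\Gamma(\pi)$ satisfies $c'y=\|y\|$. Averaging (A7) with these weights gives

$$\sum_\pi\nu_\pi D(\pi)+2\Big\|\sum_\pi\nu_\pi\Gamma(\pi)\Big\|\le CK^{-2/q}.\tag{A8}$$

**From the average to one partition.** Let $\pi^\circ=\pi(c)$, and let $I$ be its set of boundary individuals, so that $|I|\le p$. Take any $\pi\in\mathcal P(c)$. Individuals outside $I$ stay in their cubes when $c$ is slightly perturbed, so they are grouped in the same way by $\pi$ and $\pi^\circ$. Hence $\pi^\circ$ refines $\pi$, and $D(\pi^\circ)\le D(\pi)$. By (A8), $D(\pi^\circ)\le CK^{-2/q}$.

Write $a=Q_\pi\widehat\alpha$ and $a^\circ=Q_{\pi^\circ}\widehat\alpha$. For $i\in I$ we have $a_i^\circ=0$. Any other group $G$ of $\pi^\circ$ is contained in a group $G^+$ of $\pi$ with $G^+\setminus G\subset I$, and distinct groups $G$ have distinct $G^+$. Since $\sum_{j\in G^+}\widehat\Omega_ja_j=0$, for $i\in G$ we have

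$$a_i-a_i^\circ=\Big(\sum_{j\in G}\widehat\Omega_j\Big)^{-1}\sum_{j\in G}\widehat\Omega_ja_j=-\Big(\sum_{j\in G}\widehat\Omega_j\Big)^{-1}\sum_{j\in G^+\setminus G}\widehat\Omega_ja_j .$$

The inverse has norm at most $C/|G|$. Summing over individuals and applying Cauchy–Schwarz,

$$\sum_{i=1}^N\|a_i-a_i^\circ\|\le C\sum_{j\in I}\|a_j\|\le C\sqrt{pND(\pi)}.$$

Hence $\|\Gamma(\pi)-\Gamma(\pi^\circ)\|\le C\sqrt{D(\pi)/N}$. Averaging over $\pi$, and using (A8) and Jensen's inequality, gives $\|\Gamma(\pi^\circ)\|\le C(K^{-2/q}+K^{-1/q}N^{-1/2})$. ∎

### A.3 Proof of Lemma 2

The bound $R(\pi)^2\le CD(\pi)$ follows from (A4) and Lemma A1(S).

Write $R=R(\pi)$, $\tau=\widehat\theta_\pi-\widehat\theta^{FE}$ and $r_i^2=\|\widehat\alpha_\pi(k_i)-\widehat\alpha_i\|^2+\|\tau\|^2$. In this proof and the next, $u_i$ and $v_i$ are evaluated at the grouped fit unless stated otherwise, and all remainders are uniform in $\pi$. Taylor expansions at the fixed-effects estimates give

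$$v_i=\widehat\Omega_i\big(\widehat\alpha_i+\widehat z_i\tau-\widehat\alpha_\pi(k_i)\big)+O(r_i^2),\tag{A9}$$

$$u_i+\widehat z_i'v_i=u_i(\widehat\alpha_i,\widehat\theta^{FE})-\widehat H_i\tau+O(r_i^2).\tag{A10}$$

If the effect of a group $G$ is interior, then $\sum_{i\in G}v_i=0$. Otherwise $r_i\ge\kappa$ for all $i\in G$, while $v_i$ is bounded. In both cases $\|\sum_{i\in G}v_i\|\le C\sum_{i\in G}r_i^2$. The same reasoning for $\theta$ gives $\|\mathbb E_Nu_i\|\le C\|\tau\|^2$. Averaging (A10), we obtain

$$S(\pi):=\mathbb E_N\widehat z_i'v_i=-\widehat H\tau+O(R^2).\tag{A11}$$

Let $y$ be a uniformly bounded array. The array $y-Q_\pi y$ is bounded and constant within groups, so $\mathbb E_Ny_i'v_i=\mathbb E_N(Q_\pi y)_i'v_i+O(R^2)$. Substitute (A9), and use that $Q_\pi y$ is orthogonal to arrays that are constant within groups:

$$\mathbb E_Ny_i'v_i=\langle y,Q_\pi\widehat\alpha\rangle+\langle y,Q_\pi\widehat z\rangle\tau+O(R^2).\tag{A12}$$

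Taking $y=\widehat z$ and comparing with (A11) gives $(\widehat H+\Sigma(\pi))\tau=-\Gamma(\pi)+O(R^2)$. The result follows because $\widehat H+\Sigma(\pi)\ge H/2$. ∎

### A.4 Proof of Theorem 1

We have $\|v_i\|\le Cr_i$. By (A6), the last term in (3) therefore differs from $\|S(\pi)\|$ by at most $C\widetilde R\,R(\pi)$. The triangle inequality, (A11) and Lemma 2 then give, for every $\pi$,

$$J(\pi)\le C\big(D(\pi)+\|\Gamma(\pi)\|+\widetilde R^2\big).\tag{A13}$$

Conversely, $R(\pi)^2\le2J(\pi)+2\widetilde R^2$ and $\|S(\pi)\|\le J(\pi)+C\widetilde R\,R(\pi)$. Using (A11) again,

$$\|\widehat\theta_\pi-\widehat\theta^{FE}\|+\|S(\pi)\|+R(\pi)^2\le C\big(J(\pi)+\widetilde R^2\big).\tag{A14}$$

Let $\delta=\min\{\delta_K,\ D(\pi^h)+\|\Gamma(\pi^h)\|\}$. By (A5), $\widetilde R^2\le C\delta$. The candidates include $\pi^h$ and the partition of Lemma 1, so (A13) gives $J(\widehat\pi)\le C\delta$. By (A14),

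$$\|\widehat\theta^B-\widehat\theta^{FE}\|+R(\widehat\pi)^2\le C\delta .$$

Together with (A2) and (A3), this proves (6)–(8).

Now let Assumption 2 hold, and write $\varphi_i=\varphi(\xi_{i0})$. The function $y\mapsto W_\pi(y)^{1/2}$ is a seminorm bounded by the root mean square of $y$. Hence, as in BLM's Lemma 1,

$$W_{\pi^h}(\varphi)\le2B_h(K)+O_p(1/T)\le CB_\xi(K)+O_p(1/T).\tag{A15}$$

A within-group variance is proportional to a sum of squared pairwise distances, so a Lipschitz map increases it by at most a constant factor. Thus the bound (A15) also applies to the array $(\alpha_{i0},z_{i0})$, and by (A2) to $(\widehat\alpha_i,\widehat z_i)$. Cauchy–Schwarz gives $D(\pi^h)+\|\Gamma(\pi^h)\|=O_p(1/T+B_\xi(K))$, which proves the last statement. ∎

### A.5 Proof of Corollary 1

Restrict attention to an event of probability arbitrarily close to one on which $\max_i\|m_i\|_{C^2}\le C$. Let $y_i$ be the appended column evaluated at the fixed-effects estimates. Let $\Gamma^+$ and $S^+$ be defined with $(\widehat z_i,y_i)$ in place of $\widehat z_i$.

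The bounds (A6) hold for the extended matrices. The proof of Lemma 1 therefore gives a candidate with $D+\|\Gamma^+\|\le C\delta_K$. For this candidate, Lemma 2 gives $\|\tau\|+R^2\le C\delta_K$, and (A12) gives $\|S^+\|\le C\delta_K$. So the minimum of the extended criterion is at most $C\delta_K$.

As in (A14), the selected partition satisfies $\|\tau\|+\|S^+\|+R^2\le C\delta_K$, which gives (6)–(8). Lastly, a Taylor expansion of $m_i$ and (A9) give

$$\mathbb E_N\big[m_i(\widehat\alpha^B(\widehat k_i),\widehat\theta^B)-m_i(\widehat\alpha_i,\widehat\theta^{FE})\big]=-\mathbb E_Ny_i'v_i+O(\|\tau\|+R^2).$$

The average $\mathbb E_Ny_i'v_i$ is the last component of $S^+$, so the right-hand side is $O(\delta_K)$. ∎

### A.6 Proof of Theorem 2

Let $\Delta=1/T+K^{-2\beta/d}$, $\varepsilon_i=h_i-\varphi(\xi_{i0})$ and $\rho_i=\|h_i-x(g_i)\|$.

**Three basic bounds.** First, compare the chosen centers with the image under $\varphi$ of a regular grid of $[0,1]^d$ with at most $K_0$ points. Since the $\varepsilon_i$ are bounded w.p.a.1,

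$$\mathbb E_N\rho_i^{4\beta}\le C\big(K^{-4\beta/d}+\mathbb E_N\|\varepsilon_i\|^4\big)=O_p(\Delta^2).\tag{A16}$$

In particular $\mathbb E_N\rho_i^{2\beta}=O_p(\Delta)$. The center of each nonempty cell lies in the convex hull of its moments, hence in $\mathcal B$.

Second, $\Pi$ is block diagonal across cells. Each block is a projection of rank at most $m_0$, so the sum of its squared entries is at most $m_0$. Hence, for any real array $y$,

$$\sum_j\Big(\sum_i|\Pi_{ji}|\,|y_i|\Big)^2\le m_0\sum_iy_i^2.\tag{A17}$$

Third, let $y$ be a nonnegative array that depends on the data but not on the draw of $\omega$. Markov's inequality, conditionally on the data, gives

$$\sum_j\omega_jy_j=O_p(\mathbb E_Ny_j).\tag{A18}$$

**Each group approximates a single type.** Let $\check\ell_j=\sum_i\Pi_{ji}\ell_i$. The objective (2) equals $N\sum_j\omega_j\check\ell_j(\alpha(j),\theta)$.

Write $\lambda_i=(\alpha_{i0},z_{i0})$. Let $(\lambda_i^*,\ell_i^*)$ be the Taylor polynomial of $\Psi$ of degree $\beta-1$ at $x(g_i)$, evaluated at $h_i$. Assumption 3(ii) gives

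$$\|\lambda_i^*-\lambda_i\|+\|\ell_i^*-\overline\ell_i\|_{C^2}\le C(\rho_i^\beta+\|\varepsilon_i\|).\tag{A19}$$

The right-hand side has mean square $O_p(\Delta)$. Since $\Pi\ell^*=\ell^*$, we have $\check\ell-\overline\ell=\Pi(\ell-\ell^*)+(\ell^*-\overline\ell)$. Let $b_j=\|\check\ell_j-\overline\ell_j\|_{C^2}$. Then (A17)–(A19) and Assumption 3(iii) give

$$\sum_j\omega_jb_j^2=O_p(\Delta).\tag{A20}$$

**Rate of convergence.** Let $H_\omega=\sum_j\omega_jH_{j0}$. For $i$ and $j$ in the same cell, Assumptions 1(iii) and 3(ii) give

$$\|H_{i0}-H_{j0}\|\le C(\rho_i+\|\varepsilon_i\|+\rho_j+\|\varepsilon_j\|).$$

By (4), $\omega$ and the uniform weights give each cell the same mass. Hence

$$\|H_\omega-\mathbb E_NH_{i0}\|\le C\sum_j(\omega_j+1/N)(\rho_j+\|\varepsilon_j\|)=o_p(1),$$

so $H_\omega\xrightarrow{p}H$.

Let $\tau=\widehat\theta^S-\theta_0$, $e_j=\widehat\alpha^S(j)-\alpha_{j0}$ and $R^2=\|\tau\|^2+\sum_j\omega_j\|e_j\|^2$. The objective at the estimator is at least its value at $\alpha(j)=\alpha_{j0}$ and $\theta=\theta_0$. Also, $\check\ell_j-\overline\ell_j$ is Lipschitz with constant $Cb_j$. Lemma A1(P) therefore gives, w.p.a.1,

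$$\kappa R^2\le C\sum_j\omega_jb_j\|(e_j,\tau)\|\le C\Big(\sum_j\omega_jb_j^2\Big)^{1/2}R .$$

Thus $R^2=O_p(\Delta)$.

**First-order conditions.** W.p.a.1 $\widehat\theta^S$ is interior, so $\sum_j\omega_j\partial_\theta\check\ell_j=0$ at the estimates. If $\widehat\alpha^S(j)$ is interior, then $\partial_\alpha\check\ell_j=0$ at the estimates. Otherwise $\|e_j\|\ge\kappa$, and $\|\partial_\alpha\check\ell_j\|\le C(1+b_j)\le C(\|e_j\|^2+b_j^2)$. Hence

$$\sum_j\omega_j\big(\partial_\theta\check\ell_j+z_{j0}'\partial_\alpha\check\ell_j\big)(\widehat\alpha^S(j),\widehat\theta^S)=O_p(\Delta).\tag{A21}$$

Let $\chi$ be a fixed smooth function with compact support in $\operatorname{int}(\mathcal A)\times\mathbb R^{q\times p}$, equal to one on a neighborhood of all the $\lambda_i$. For a function $f(\alpha,\theta)$ define

$$G[f](a,z)=\chi(a,z)\big\{\partial_\theta f(a,\theta_0)+z'\partial_\alpha f(a,\theta_0)\big\},$$

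extended by zero outside the support of $\chi$. This operator is linear in $f$, and $G[\ell_i](\lambda_i)=s_i$.

Expand (A21) at the true values, splitting $\check\ell_j$ into $\overline\ell_j$ and $\check\ell_j-\overline\ell_j$. The contribution of the first part changes by $-H_{j0}\tau+O(\|(e_j,\tau)\|^2)$. That of the second changes by $O(b_j\|(e_j,\tau)\|)$. By (A20),

$$H_\omega\tau=\sum_j\omega_jG[\check\ell_j](\lambda_j)+O_p(\Delta).\tag{A22}$$

**The score.** The function $G[\overline\ell_j]$ has bounded second derivatives. Its gradient at $\lambda_j$ is zero: with respect to $z$ because $\partial_\alpha\overline\ell_j(\alpha_{j0},\theta_0)=0$, and with respect to $a$ by the definition of $z_{j0}$. Moreover, $G[f-\overline\ell_j]$ is Lipschitz with constant $C\|f-\overline\ell_j\|_{C^2}$. So, for any $f\in C^2$,

$$\big\|G[f](\lambda_j^*)-G[f](\lambda_j)\big\|\le C\big(\|\lambda_j^*-\lambda_j\|^2+\|f-\overline\ell_j\|_{C^2}^2\big).\tag{A23}$$

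Taking $f=\check\ell_j$ and using (A18)–(A20), we can rewrite (A22) as

$$H_\omega\tau=\sum_i\sum_j\omega_j\Pi_{ji}\,G[\ell_i](\lambda_j^*)+O_p(\Delta).\tag{A24}$$

On cell $g$ we have $\lambda_j^*=\Lambda_g(h_j)$, where $\Lambda_g$ is a polynomial with bounded coefficients. By Assumption 3(iii), the derivatives of $x\mapsto G[\ell_i](\Lambda_{g_i}(x))$ up to order $2\beta$ are $O_p(1)$, uniformly in $i$ and $x\in\mathcal B$. Let $P_i$ be the Taylor polynomial of this function of degree $2\beta-1$ at $x(g_i)$. Uniformly over $i$ and $j$ in the same cell,

$$\big\|G[\ell_i](\lambda_j^*)-P_i(h_j)\big\|\le O_p(1)\,\rho_j^{2\beta}.\tag{A25}$$

Replacing $G[\ell_i](\lambda_j^*)$ with $P_i(h_j)$ in (A24) changes the double sum by at most

$$O_p(1)\sum_j\omega_j\rho_j^{2\beta}\sum_i|\Pi_{ji}|=O_p\Big(\big(\mathbb E_N\rho_j^{4\beta}\big)^{1/2}\Big)=O_p(\Delta).$$

Here we used (A18), Cauchy–Schwarz, (A17) with $y_i=1$, and (A16).

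For fixed $i$, the arrays $j\mapsto\Pi_{ji}$ and $j\mapsto P_i(h_j)$ belong, componentwise, to $\mathcal V_{2\beta-1}$. Their product belongs to $\mathcal V_{4\beta-2}$. By (4), the symmetry of $\Pi$, and the fact that $\Pi$ reproduces $\mathcal V_{2\beta-1}$,

$$\sum_j\omega_j\Pi_{ji}P_i(h_j)=\frac1N\sum_j\Pi_{ij}P_i(h_j)=\frac1NP_i(h_i).$$

Now apply (A25) with $j=i$, followed by (A23) with $f=\ell_i$:

$$H_\omega\tau=\mathbb E_NP_i(h_i)+O_p(\Delta)=\mathbb E_NG[\ell_i](\lambda_i^*)+O_p(\Delta)=\mathbb E_Ns_i+O_p(\Delta).$$

Since $H_\omega\xrightarrow{p}H$ and $\mathbb E_Ns_i=O_p(1/\sqrt{NT})$, the first statement follows.

**Individual effects.** For an array $y$ let $(\mathcal Wy)_i=\sum_jw_{ij}y_j$. Then $\mathcal Wy\in\mathcal V_{2\beta-1}$, and

$$\mathbb E_N\big[f_i(\mathcal Wy)_i\big]=\sum_j\omega_jf_jy_j\quad\text{for all }f\in\mathcal V_{2\beta-1}.$$

By (4), $\mathcal W$ is therefore the identity on $\mathcal V_{2\beta-1}$. Taking $f=\mathcal Wy$ and using Cauchy–Schwarz and (4) also gives $\mathbb E_N(\mathcal Wy)_i^2\le\sum_j\omega_jy_j^2$.

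Let $\alpha_i^*$ be the $\alpha$-part of $\lambda_i^*$. Its components lie in $\mathcal V_{2\beta-1}$, so

$$\mathbb E_N\|\widehat\alpha_i^S-\alpha_i^*\|^2\le\sum_j\omega_j\|\widehat\alpha^S(j)-\alpha_j^*\|^2=O_p(\Delta),$$

by $R^2=O_p(\Delta)$, (A18) and (A19). One more use of (A19) proves the second statement. ∎

### A.7 Proof of Theorem 3

**A counting bound.** Let $\xi^{(1)}$ denote the first coordinate of the lattice types. Suppose that a partition with at most $K$ groups has $W_\pi(\xi^{(1)})\le\sigma_1^2K^{-2/d}$ and $W_\pi(\xi)\le\sigma^2K^{-2/d}$.

By Markov's inequality, at least $N/2$ lattice points lie in boxes centered at the group means, with first side $4\sigma_1K^{-1/d}$ and other sides $4\sigma K^{-1/d}$. An interval of length $l$ contains at most $ln_0+1$ lattice coordinates. Counting the points in $K$ boxes gives

$$\big(4\sigma_1+(K/N)^{1/d}\big)\big(4\sigma+(K/N)^{1/d}\big)^{d-1}\ge\frac12.\tag{A26}$$

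Taking $\sigma_1=\sigma$ shows that $B_\xi(K)\ge\kappa K^{-2/d}$ for large $N$.

We will also use that $|B_x(K)^{1/2}-B_y(K)^{1/2}|$ is at most the root mean square of $x-y$.

**Part (a).** W.p.a.1 the fixed-effects estimates are interior. Given the group effects, $\widehat\theta$ is the projection onto $\Theta$ of

$$\widehat\theta^{FE}+\frac1q\,\mathbb E_N\sum_kw_{ik}\|\overline Y_i-\widehat\alpha(k)\|^2 .$$

With nonnegative memberships, the inner sum is at least $\min_k\|\overline Y_i-\widehat\alpha(k)\|^2$. So the added term is at least $B_{\overline Y}(K)/q$. We have $B_{\overline Y}(K)^{1/2}\ge B_\xi(K)^{1/2}-O_p(T^{-1/2})$, and the claim follows from $K^{2/d}=o(T)$.

**Part (b).** We use the standard construction with disjoint bumps (e.g., Stone, 1982). Let $m=\lceil(8K)^{1/d}\rceil$, and let $\psi$ be a nonzero smooth function supported in $(0,1)^d$ with $|\psi|\le1$. Define

$$\psi_l(x)=m^{-\beta}\psi(mx-l),\qquad l\in\{0,\dots,m-1\}^d .$$

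For any signs $\sigma_l=\pm1$, the function $f=\sum_l\sigma_l\psi_l$ is bounded in $C^\beta$ uniformly in $m$.

Identify functions with their vectors of values on the lattice. The $\psi_l$ are orthogonal. Since $m/n_0\to0$, Riemann sums give $\psi_l'\psi_l/N=m^{-2\beta-d}(\int\psi^2+o(1))$, uniformly in $l$. Hence $\epsilon^2:=f'f/N$ does not depend on the signs and is of exact order $K^{-2\beta/d}$.

The distribution of $P$ does not depend on the signs, and $\operatorname{tr}P\le K$. For large $N$, the average of $f'Pf$ over all choices of signs is

$$\sum_l\psi_l'P\psi_l\le K\max_l\psi_l'\psi_l\le f'f/4 .$$

By Markov's inequality, some choice of signs gives $f'Pf\le f'f/2$ with probability at least $1/2$. Fix that choice.

Let $\tau=\widehat\theta-\widehat\theta^{FE}$ and $y_i=\overline Y_i-\widehat\theta\,\overline X_i$, and suppose that $|\tau|\le\epsilon^2/4$. Then $\widehat\theta$ is interior w.p.a.1, and its first-order condition is

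$$N\widehat H\tau=\overline X'y-\sum_k\widehat\alpha(k)\,w_k'\overline X .$$

Each $\widehat\alpha(k)$ is the projection of $w_k'y/n_k$ onto $[-3,3]$, so $|\widehat\alpha(k)|\le|w_k'y|/n_k$. By Cauchy–Schwarz, the last sum is at most $(y'Py)^{1/2}(\overline X'P\overline X)^{1/2}$.

Both $y$ and $\overline X$ are within $o_p(\epsilon)$ of $f$ in root mean square, and $0\le P\le I_N$. Therefore

$$\widehat H\tau\ge f'(I_N-P)f/N-o_p(\epsilon^2).$$

When $f'Pf\le f'f/2$, the right-hand side is at least $\epsilon^2/2-o_p(\epsilon^2)$. Since $\widehat H\xrightarrow{p}1$, this contradicts $|\tau|\le\epsilon^2/4$, except on an event of vanishing probability.

**Part (c).** In (9) we have $\widehat\Omega_i=1$, $\widehat z_i=-\overline X_i'$, $z_{i0}=-\xi_{i0}'$ and $\widehat H\xrightarrow{p}I_d$. By Assumption 2 and (A15), $W_{\pi^h}(\xi)=O_p(K^{-2/d})$. By (A26), $K^{2/d}W_{\pi^h}(\xi^{(1)})$ is then bounded away from zero in probability.

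By (A2) and $K^{2/d}=o(T)$, the first coordinate of $\Gamma(\pi^h)$ equals $-W_{\pi^h}(\xi^{(1)})+o_p(K^{-2/d})$. Both $\Gamma(\pi^h)$ and $\Sigma(\pi^h)$ are $o_p(1)$.

The objective is quadratic, so its unconstrained maximizer satisfies exactly

$$\widehat\theta_{\pi^h}-\widehat\theta^{FE}=-\big(\widehat H+\Sigma(\pi^h)\big)^{-1}\Gamma(\pi^h).$$

This maximizer is feasible w.p.a.1, because its slope is $o_p(1)$ and its group effects are uniformly within $o_p(1)$ of $[0,1]$. The claim follows.

**Part (d).** The one-step likelihood is at least that of the fixed-effects estimates with each $\widehat\alpha_i$ rounded to the $K$-point grid. So (A1) and Lemma A1(S) give the upper bound.

For the lower bound let $\epsilon=1/(8K)$. Let $(\alpha_{i0},\mu_{i0})$ take each of the $2K$ values $(k/K+\epsilon\mu,\mu)$, for $k=1,\dots,K$ and $\mu=\pm1$, equally often. W.p.a.1 the constraint on group effects does not bind for any $\theta\in[-1,1]$. Then $\widehat\theta^{1step}$ minimizes

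$$F(\theta)=\widehat H(\theta-\widehat\theta^{FE})^2+B_{\overline Y-\theta\overline X}(K).$$

Take $\theta\in[-\epsilon,3\epsilon]$. The array $\alpha_{i0}-\theta\mu_{i0}$ takes the values $k/K\pm(\epsilon-\theta)$. For $\theta\ne\epsilon$ these are $2K$ distinct points at mutual distance at least $l=2|\epsilon-\theta|$.

Some optimal partition does not split equal values. A group containing $j$ of the values contributes at least $(j-1)l^2/(4K)$ to the within-group variance, so the total is at least $l^2/4$. Pairing the two values near each $k/K$ attains this bound. Thus $B_{\alpha_0-\theta\mu_0}(K)=(\epsilon-\theta)^2$, which also holds at $\theta=\epsilon$.

Since $T^{-1/2}=o(\epsilon)$, uniformly on $[-\epsilon,3\epsilon]$,

$$F(\theta)/\epsilon^2=(\theta/\epsilon)^2+(1-\theta/\epsilon)^2+o_p(1).$$

The quadratic has its unique minimum, equal to $1/2$, at $\theta/\epsilon=1/2$. Outside this interval, $F(\theta)/\epsilon^2\ge1-o_p(1)$. Hence $\widehat\theta^{1step}/\epsilon\xrightarrow{p}1/2$, that is, $K(\widehat\theta^{1step}-\theta_0)\xrightarrow{p}1/16$. ∎
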